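# Differential Test Scores Identify Peer Effects on Every Nonnegative Network, without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuersteiner, Prucha and Zeng (2024) identify a peer effect from the quasi-difference of two closely related test scores. Their theorem requires leave-one-out class means, equal error variances within classes, bounded class sizes and an excluded instrument. We remove all four requirements. For every nonnegative weight matrix $M$, directed or not, we construct a quadratic moment whose only root is the true peer effect, whatever the individual variances are. The peer effect remains identified when the loading used in the quasi-difference is not, and we give a necessary and sufficient condition for identifying that loading. Under standard regularity conditions we also obtain an estimator with mean absolute error of order $1/\|M\|_F$, uniformly over unobserved ability and sorting. This order is optimal on each network.

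## 1 Introduction

We ask when two closely related test scores determine the strength of peer effects, and how accurately. The model is that of Kuersteiner, Prucha and Zeng (2024), henceforth KPZ. Both scores load on an unobserved component that collects ability, sorting and classroom effects. Test specific shocks spill over to peers through a weight matrix $M$ with coefficient $\rho$. A quasi-difference of the scores removes the common component.

The main identification result of KPZ, their Theorem 5.1, shows that linear moments and one quadratic moment of this difference vanish only at the true parameter. It is proved for leave-one-out means in classes of bounded size, with variances that are constant within a class, and under a rank condition on an excluded instrument. In their application the instrument is the constant term, which rules out a test specific intercept.

Our first result extends that theorem to every nonnegative weight matrix, with unrestricted heteroskedasticity and group sizes. The customary quadratic moments cannot deliver this, because on directed networks they can have spurious roots. We construct a moment whose expectation always has the sign of $\rho_0-\rho$. Its matrix depends only on $M$, the parameter range and the trial value $\rho$.

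Our second result dispenses with the instrument. The instrument serves to identify the loading in the quasi-difference, and it turns out that $\rho$ is identified even when the loading is not.

Our third result is quantitative. We give an estimator that attains the minimax rate $1/\|M\|_F$, uniformly over cases where the loading is strongly identified, weakly identified or unidentified.

Linear and quadratic moments for network models go back to Kelejian and Prucha (1998, 1999). Matrices with zero diagonal, which keep quadratic moments valid under heteroskedasticity, are used by Kelejian and Prucha (2010) and Lin and Lee (2010). Liu and Yang (2015) let such matrices depend on the parameter. Fingleton (2008) and Doğan and Taşpınar (2013) study moment estimators for moving average disturbances, the form that arises here. Kuersteiner and Prucha (2020) allow general networks. They obtain identification from a high level rank condition, and note that a single quadratic moment generally has a second, inconsistent root.

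Identification of peer effects from covariances is studied by Graham (2008) and Rose (2017). Lee and Yu (2016) and Martellosio (2022) give primitive conditions for network autoregressions with homoskedastic errors. Zeng (2026) allows individual heteroskedasticity in an autoregression with leave-one-out means. We know of no earlier global identification result that covers all nonnegative networks under unrestricted heteroskedasticity.

Quasi-differencing is due to Holtz-Eakin, Newey and Rosen (1988), and Sarafidis (2009) uses the outcomes of other units as instruments in short panels. Our max-min estimator follows the general idea of estimation by pairwise comparisons, as in Baraud, Birgé and Sart (2017). The Frobenius norm is known to govern estimation from a single network in Ising models (Bhattacharya and Mukherjee, 2018), and Hayes and Levin (2024) give related lower bounds for the linear-in-means model.

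Section 2 sets out the model. Section 3 constructs the moments and the estimator. Section 4 states the identification theorems, Section 5 gives the rate of convergence, and Section 6 concludes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2 Model

Inequalities between matrices and the absolute value $|Z|$ are entrywise. We write $Z^\circ$ for $Z$ with its diagonal set to zero, $r(Z)$ for the spectral radius, and $\langle Y,Z\rangle=\operatorname{tr}(Y'Z)$. The spectral and Frobenius norms are $\|Z\|$ and $\|Z\|_F$. The largest absolute row or column sum is $\|Z\|_{rc}$, so that $\|Z\|\le\|Z\|_{rc}$. The $k$-th unit vector is $\iota_k$.

### 2.1 Peer Effects

The scores of $n$ students on tests $t=1,2$ satisfy
$$
y_t=\mu f_t+X\beta_t+(I+\rho M)u_t,\qquad f_1=f,\quad f_2=1. \tag{1}
$$
The vector $\mu$ is unobserved. The $n\times p$ matrix $X$ contains all covariates, including any peer averages, and $\beta_1,\beta_2$ are unrestricted. The matrices $M$ and $X$, and any instruments, are measurable with respect to the observed information $\mathcal Z_n$. We condition on $\mathcal Z_n$ throughout and suppress it in the notation. True values carry the subscript zero.

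**Assumption 1.** The matrix $M=(m_{ik})$ is nonnegative and nonzero, with zero diagonal. Furthermore $|\rho_0|\le K_\rho$, where $K_\rho>0$ and $K_\rho\, r(M)<1$.

The network may be directed and weighted, may contain isolated students, and need not split into groups. If the row sums are at most one, every $K_\rho<1$ is allowed. For $|a|\le K_\rho$ define
$$
S_a=I+aM,\qquad R_a=S_a^{-1},\qquad G_a=R_aM .
$$
Also let
$$
N=(I-K_\rho M)^{-1},\qquad K_M=\|N\|_{rc},\qquad \omega_k=\sum_i m_{ik}^2 .
$$
The number $K_M$ is always finite. For leave-one-out means it equals $1/(1-K_\rho)$ for all class sizes.

### 2.2 Closely Related Skills

Identification uses only the following orthogonality conditions.

**Assumption 2.** The vectors $\mu,u_1,u_2$ have finite second moments and are mutually uncorrelated. For $t=1,2$, $Eu_t=0$ and $\operatorname{Var}(u_t)=D_t=\operatorname{diag}(\sigma^2_{kt})$ with all $\sigma_{kt}^2>0$.

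KPZ derive these zero correlations in their Theorem 2.1 from the premise that the tests measure the same skill.[^1] We place no restriction on how variances differ across students, or on dependence within $\mu$. The rate of convergence uses the following condition instead.

**Assumption 3.** The vector $\mu$ is measurable with respect to a sigma field $\mathcal Z_n^*\supseteq\mathcal Z_n$. Let $\mathcal F_{kt}$ be generated by $\mathcal Z_n^*$ and all shocks other than $u_{kt}$. Then $E[u_{kt}|\mathcal F_{kt}]=0$, and $E[u_{kt}^2|\mathcal F_{kt}]$ is $\mathcal Z_n^*$-measurable and at least $c_u>0$. In addition $E[u_{kt}^4|\mathcal Z_n^*]\le K_u$ and $|f_0|\le K_f$.

This allows variances to depend on unobserved ability, and imposes no moment condition on $\mu$.

[^1]: References to KPZ follow the version of their paper in which identification is treated in Section 5.

## 3 Estimation

### 3.1 A Quadratic Moment with One Root

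Let $A$ be symmetric with zero diagonal, and define
$$
\ell_k(A;a,b)=2(AG_a)_{kk}+(b-a)(G_a'AG_a)_{kk}.
$$
Since $R_aS_b=I+(b-a)G_a$, every diagonal matrix $D=\operatorname{diag}(d_k)$ satisfies
$$
\operatorname{tr}\big(R_a'AR_a\,S_bDS_b'\big)=(b-a)\sum_k d_k\,\ell_k(A;a,b). \tag{2}
$$
The left side is the expected quadratic moment at the trial value $a$ when the true value is $b$. To fix its sign for all variances $d_k$, we control each $\ell_k$ separately.

**Definition 3.1.** A family $A(a)$, $|a|\le K_\rho$, of symmetric matrices with zero diagonal is *admissible* if, for all $a,b\in[-K_\rho,K_\rho]$, the numbers $\ell_k(A(a);a,b)$, $k=1,\dots,n$, are nonnegative and not all zero.

Undirected networks have an admissible family in closed form.

**Lemma 3.1.** *Let Assumption 1 hold, and suppose $\Lambda M$ is symmetric for a diagonal matrix $\Lambda$ with positive diagonal. Then $A(a)=\Lambda M$ is admissible.*

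The lemma covers leave-one-out means and row-normalized undirected graphs. On directed networks the customary choices $(M+M')/2$ and $(M'M)^\circ$ can fail, even when used together.

For an example, take students $0,1,\dots,11$. Student 1 has student 0 as her only peer, and students $2,\dots,11$ have student 1 as their only peer. Then $(M'M)^\circ=0$. For $A=(M+M')/2$ we obtain $\ell_0=1-10a(b-a)$, $\ell_1=10$ and $\ell_k=0$ otherwise. With $d_0=10$, $d_1=1$ and true value $b=0.9$, expression (2) vanishes at $a=0.4$ and $a=0.5$ as well as at $a=0.9$.

For a general network consider the convex program
$$
\min_{A=A'=A^\circ}\ \frac{\|A\|_F^2}{\|M\|_F^2}+\|A\|_{rc}^2
\quad\text{subject to}\quad \ell_k(A;a,\pm K_\rho)\ge\omega_k,\quad k=1,\dots,n. \tag{3}
$$
Its $2n$ constraints are linear in $A$ and involve neither outcomes nor variances. The central fact of the paper is that they can always be met.

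**Theorem 3.1.** *Under Assumption 1, program (3) has a unique solution $A^*(a)$ for each $|a|\le K_\rho$, and the solution is continuous in $a$. For all $k$ and all $|b|\le K_\rho$,*
$$
\ell_k(A^*(a);a,b)\ge\omega_k ,
$$
*so $A^*$ is admissible. Moreover $\|A^*(a)\|_F\le C\|M\|_F$ and $\|A^*(a)\|_{rc}\le C$, where $C$ depends only on $K_\rho$ and $K_M$.*

### 3.2 Moment Conditions

Let $\theta=(\rho,f,\delta')'$ range over $\Theta=[-K_\rho,K_\rho]\times\mathbb R\times\mathbb R^p$, with $\delta_0=\beta_{1,0}-f_0\beta_{2,0}$. For an admissible family put
$$
\epsilon(\theta)=y_1-fy_2-X\delta,\qquad B(\rho)=R_\rho'A(\rho)R_\rho .
$$
Given a $\mathcal Z_n$-measurable instrument matrix $H(\rho)$, the analogue of the KPZ moment vector is
$$
m(\theta)=\begin{pmatrix}H(\rho)'\epsilon(\theta)\\ \epsilon(\theta)'B(\rho)\epsilon(\theta)\end{pmatrix}. \tag{4}
$$
Without an excluded instrument we use the $p+2$ moments
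$$
m^b(\theta)=(y_1,\;y_2,\;X)'B(\rho)\,\epsilon(\theta). \tag{5}
$$

Both rest on one identity. Because $\epsilon(\theta_0)=S_{\rho_0}(u_1-f_0u_2)$ has mean zero and is uncorrelated with $\mu$, equation (2) gives, for every $\theta\in\Theta$,
$$
E\big[\epsilon(\theta_0)'B(\rho)\epsilon(\theta)\big]
=(\rho_0-\rho)\sum_k\big(\sigma_{k1}^2+ff_0\sigma_{k2}^2\big)\,\ell_k(A(\rho);\rho,\rho_0). \tag{6}
$$
Thus $\mu$ drops out as soon as one of the two residuals uses the correct loading.

### 3.3 The Estimator

Identity (6) suggests a game in which each of two players chooses a loading. If $a<\rho_0$, the maximizer secures a positive expected payoff by choosing $f_0$. If $a>\rho_0$, the minimizer secures a negative one in the same way.

Let $Q$ be the orthogonal projection onto the complement of the column space of $X$. Set
$$
B^*(a)=R_a'A^*(a)R_a,\qquad \bar B_a=\frac{QB^*(a)Q}{\|B^*(a)\|_F},\qquad \Pi_a=(\bar B_a^2)^{1/2},
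$$
where the square root is the positive semidefinite one. Let $\mathcal I_a=[0,K_f]$ if $y_1'\Pi_ay_2\ge0$, and $\mathcal I_a=[-K_f,0]$ otherwise. With $y(f)=y_1-fy_2$, define
$$
L_a(g,f)=y(g)'\bar B_a\,y(f)+\|\bar B_a y(f)\|^2-\|\bar B_a y(g)\|^2,
\qquad v(a)=\max_{g\in\mathcal I_a}\min_{f\in\mathcal I_a}L_a(g,f).
$$
The two squared norms prevent a player from exploiting sampling noise by choosing a loading that leaves much of $\mu$ in the residual. Our estimator is
$$
\hat\rho=-K_\rho+\int_{-K_\rho}^{K_\rho}1\{v(a)>0\}\,da. \tag{7}
$$
If $v$ changes sign once, from positive to negative, then $\hat\rho$ is the point where it does so.

## 4 Identification

We begin with the direct extension of the KPZ theorem.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold and let $A(\cdot)$ be admissible, for example $A=A^*$. Suppose $H(\rho)'(X,Ey_2)$ has full column rank for every $|\rho|\le K_\rho$. Then, on $\Theta$, $Em(\theta)=0$ if and only if $\theta=\theta_0$.*

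To recover Theorem 5.1 of KPZ, take $H(\rho)=R_\rho'\Omega^{-1/2}(X,z)$, where $\Omega$ is their diagonal matrix of class variances and $z$ is their instrument. Their rank assumption implies ours. The class blocks of their quadratic matrix $\Omega^{-1/2}A\Omega^{-1/2}$ are positive multiples of the blocks of $M$, so Lemma 3.1 applies. Of the variance conditions, the proof of Theorem 4.1 uses only $\sigma_{k1}^2+f_0^2\sigma_{k2}^2>0$, which they also assume.

We now drop the instrument. A *structure* is a choice of $(\rho,f,\beta_1,\beta_2)$ and of a distribution for $(\mu,u_1,u_2)$ that satisfies Assumptions 1 and 2, for the given $M$ and $X$. Write $\Sigma_\mu=\operatorname{Var}(\mu)$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold.*

*(i) For any admissible family, $Em^b(\theta_0)=0$. Every $\theta\in\Theta$ with $Em^b(\theta)=0$ and $ff_0\ge0$ has $\rho=\rho_0$.*

*(ii) Any two structures that give $(y_1,y_2)$ the same covariance matrix have the same $\rho$. No sign restriction on $f$ is needed.*

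*(iii) The mean and covariance matrix of $(y_1,y_2)$ determine $f_0$ if and only if*
$$
Q\,E\mu\ne0\qquad\text{or}\qquad \big(R_{\rho_0}\Sigma_\mu R_{\rho_0}'\big)^\circ\ne0. \tag{8}
$$
*In that case they also determine $\delta_0$, provided $X$ has full column rank.*

The KPZ rank condition implies the first alternative in (8). The second alternative holds when $\mu$ is correlated across students in a way that the peer effect does not explain. Sorting and classroom effects can therefore identify the loading. If (8) fails and the scores are Gaussian, their entire distribution leaves $f_0$ undetermined, yet $\rho_0$ is identified.

Neither nonnegativity nor the spectral bound can be dropped from Assumption 1. To see this, set $\mu=0$ and take Gaussian shocks with a common unknown variance.

- For $M=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ we have $S_\rho S_\rho'=\rho^2S_{1/\rho}S_{1/\rho}'$. Hence identification fails as soon as $K_\rho r(M)>1$.
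- For $M=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ we have $S_\rho S_\rho'=(1+\rho^2)I$. Hence all values of $\rho$ are observationally equivalent.

The result carries over to endogenous peer effects.

**Corollary 4.1.** *Theorem 4.2(ii) remains true if (1) is replaced by $y_t=\rho My_t+\mu f_t+X\beta_t+u_t$.*

## 5 Rate of Convergence

The next theorem holds for every $n$. It requires no instrument, no convergence of sample moments, and no restriction on $\mu$ or $X$.

**Theorem 5.1.** *Let Assumption 1 hold.*

*(i) Under Assumption 3, the estimator (7) satisfies*
$$
E\big[\,|\hat\rho-\rho_0|\;\big|\;\mathcal Z_n^*\big]\le C\left(\frac1{\|M\|_F}+\frac{p}{\|M\|_F^2}\right),
$$
*where $C$ depends only on $K_\rho,K_M,K_f,c_u$ and $K_u$.*

*(ii) Suppose it is known that $\mu=0$, that $\beta_1=\beta_2=0$, and that the $u_{kt}$ are i.i.d. normal with mean zero and a given variance. Then every estimator $\tilde\rho$ satisfies*
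$$
\sup_{|\rho_0|\le K_\rho}E|\tilde\rho-\rho_0|\ \ge\ \frac13\min\left\{K_\rho,\frac1{4\|M\|_F}\right\}.
$$

Consider a sequence of networks with $K_M$ bounded, which is a form of the usual row and column sum condition of the spatial literature. Let $K_u\ge 3c_u^2$, so that Assumption 3 covers a Gaussian model as in part (ii). If $\|M\|_F\ge1$ and $p=O(\|M\|_F)$, the minimax error has exact order $1/\|M\|_F$. Ignorance of $\mu$, of the loading and of the variances then costs only a constant factor. For bounded $p$, uniformly consistent estimation is possible if and only if $\|M\|_F\to\infty$.

For leave-one-out means in $J$ classes, $J<\|M\|_F^2\le2J$, so the rate is $J^{-1/2}$ for any class sizes. When student $i$ averages over $n_i$ peers, $\|M\|_F^2=\sum_i1/n_i$.

Consistency requires only $\|M\|_F\to\infty$ and $p=o(\|M\|_F^2)$. In sparse networks within large groups, $X$ may thus contain group dummies, which permits test specific group effects.

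The condition on $p$ cannot be relaxed to $p\le\|M\|_F^2$ in general. Take leave-one-out means in $J$ classes of equal size $n_0$, and let $X$ consist of the class dummies. For $\rho>0$,
$$
S_\rho S_\rho'=\Big(1-\frac{\rho}{n_0-1}\Big)^2I+c\,(I-Q)\qquad\text{with } c>0 .
$$
The Gaussian law with this $\rho$ is then a mixture, over the class effects, of laws with $\rho=0$ and a smaller variance. This is the familiar failure in balanced designs with group effects; see Martellosio (2022).

## 6 Conclusions

Two scores that share their persistent component identify the peer effect on every nonnegative network, under unrestricted heteroskedasticity and without an excluded instrument. The Frobenius norm of the weight matrix determines how accurately the effect can be estimated. We have not derived a limiting distribution for $\hat\rho$, and our optimality statement concerns the rate and not the constant. As in KPZ, the approach depends on the test specific shocks being uncorrelated across students.

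## Appendix A: Proofs

**Proof of Lemma 3.1.** Symmetry of $\Lambda M$ gives $G_a'\Lambda=\Lambda G_a$. Hence $\ell_k(\Lambda M;a,b)=\Lambda_{kk}[\psi(M)]_{kk}$, where
$$
\psi(x)=\frac{x^2}{1+ax}\left(1+\frac{1+bx}{1+ax}\right).
$$
The matrix $\tilde M=\Lambda^{1/2}M\Lambda^{-1/2}$ is symmetric, and $\psi(\tilde M)$ has the same diagonal as $\psi(M)$. Each eigenvalue $x$ of $\tilde M$ satisfies $K_\rho|x|<1$, so $\psi(x)\ge x^2/2$. Therefore $\ell_k\ge\Lambda_{kk}(\tilde M^2)_{kk}/2\ge0$. The last inequality is strict for some $k$ because $\tilde M\neq0$. ∎

**Proof of Theorem 3.1.** Fix $a$, and let $c_M=20K_M^3$ and
$$
\bar A=\tfrac12c_M\,(N')^3(M+M')N^3 .
$$
Let $\mathcal A$ be the compact convex set of symmetric matrices with zero diagonal and $|A|\le\bar A$. For $A\in\mathcal A$ and a probability vector $\pi=(\pi_k^+,\pi_k^-)_{k\le n}$ define
$$
\Psi(A,\pi)=\sum_k\sum_\pm\pi_k^\pm\big[\ell_k(A;a,\pm K_\rho)-\omega_k\big].
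$$

Given $\pi$, put $\pi_k=\pi_k^++\pi_k^-$ and choose $|b_k|\le K_\rho$ with $\pi_kb_k=(\pi_k^+-\pi_k^-)K_\rho$. Define $P$ and $F$ as in Lemma B.3. Since $\ell_k$ is affine in its last argument and $A$ has zero diagonal,
$$
\Psi(A,\pi)=\langle A,F^\circ\rangle-\langle M,MP\rangle .
$$
The matrix with entries $A_{ij}=\bar A_{ij}\operatorname{sgn}(F^\circ_{ij})$ belongs to $\mathcal A$, because $F$ is symmetric. For this matrix, Lemma B.3 and $M\ge0$ give
$$
\langle A,F^\circ\rangle=\langle\bar A,|F^\circ|\rangle=c_M\big\langle M,N^3|F^\circ|(N')^3\big\rangle\ge\langle M,MP\rangle .
$$
Thus $\min_\pi\max_A\Psi\ge0$. The function $\Psi$ is affine in each argument. By von Neumann's minimax theorem, some $A\in\mathcal A$ has $\Psi(A,\pi)\ge0$ for all $\pi$. This $A$ is feasible for (3). Using $K_\rho M\le N$, it satisfies
$$
\|A\|_F\le c_MK_M^6\|M\|_F,\qquad \|A\|_{rc}\le c_MK_M^7/K_\rho .
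$$

The objective in (3) is strictly convex and coercive, so there is a unique minimizer. Comparing its objective value with that of $A$ yields the norm bounds. The inequality $\ell_k\ge\omega_k$ extends from $b=\pm K_\rho$ to the whole interval because $\ell_k$ is affine in $b$. Admissibility follows from $\sum_k\omega_k=\|M\|_F^2>0$.

For continuity, note that a constraint with $\omega_k=0$ is vacuous, since then $G_a\iota_k=0$. Let $a_j\to a$. For each $\varepsilon>0$, the matrix $(1+\varepsilon)A^*(a)$ is feasible at $a_j$ for all large $j$. Hence every limit point of the bounded sequence $A^*(a_j)$ has objective value no larger than that of $A^*(a)$. Such a limit point is also feasible at $a$, so it equals $A^*(a)$. ∎

**Proof of Theorem 4.1.** We have $E\epsilon(\theta)=X(\delta_0-\delta)+(f_0-f)Ey_2$. By the rank condition, the linear moments vanish if and only if $(f,\delta)=(f_0,\delta_0)$. At these values $\epsilon(\theta)=\epsilon(\theta_0)$, so the expected quadratic moment is (6) with $f=f_0$. The sum in (6) is positive by admissibility. The quadratic moment therefore vanishes if and only if $\rho=\rho_0$. ∎

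**Proof of Theorem 4.2.** Write $S_0=S_{\rho_0}$ and $R_0=R_{\rho_0}$.

(i) We have $E[X'B(\rho_0)\epsilon(\theta_0)]=0$. For $t=1,2$, the expectation $E[y_t'B(\rho_0)\epsilon(\theta_0)]$ is a multiple of $\operatorname{tr}(B(\rho_0)S_0D_tS_0')$, which is zero by (2).

Now suppose $Em^b(\theta)=0$. Premultiplying by $(1,-f_0,-\delta_0')$ shows that the left side of (6) is zero. When $ff_0\ge0$ the sum on the right is positive, so $\rho=\rho_0$.

(ii) The matrices $\Sigma_{st}=\operatorname{Cov}(y_s,y_t)$ are
$$
\Sigma_{11}=f_0^2\Sigma_\mu+S_0D_1S_0',\qquad \Sigma_{12}=f_0\Sigma_\mu,\qquad \Sigma_{22}=\Sigma_\mu+S_0D_2S_0'. \tag{9}
$$
Let a second structure, with parameters $\rho,f,\tilde\Sigma_\mu,\tilde D_1,\tilde D_2$, produce the same matrices.

If $ff_0\ge0$, evaluate $\Sigma_{11}-(f+f_0)\Sigma_{12}+ff_0\Sigma_{22}$ under both structures. This gives
$$
S_0(D_1+ff_0D_2)S_0'=S_\rho(\tilde D_1+ff_0\tilde D_2)S_\rho'.
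$$
If $ff_0<0$, then $f_0\Sigma_\mu=f\tilde\Sigma_\mu$ forces both positive semidefinite matrices to vanish. The expression for $\Sigma_{11}$ then gives $S_0D_1S_0'=S_\rho\tilde D_1S_\rho'$.

In both cases
$$
S_0DS_0'=S_\rho\tilde DS_\rho' \tag{10}
$$
for diagonal matrices $D,\tilde D$ with positive diagonals. Multiply by $B^*(\rho)$ and take traces. By (2), the right side gives zero and the left side gives $(\rho_0-\rho)\sum_kD_{kk}\,\ell_k(A^*(\rho);\rho,\rho_0)$. The sum is positive by Theorem 3.1, so $\rho=\rho_0$.

(iii) By part (ii), $R_0$ is determined. From (1) and (9),
$$
QEy_1=f_0\,QEy_2,\qquad (R_0\Sigma_{12}R_0')^\circ=f_0\,(R_0\Sigma_{22}R_0')^\circ .
$$
Here $QEy_2=QE\mu$ and $(R_0\Sigma_{22}R_0')^\circ=(R_0\Sigma_\mu R_0')^\circ$. So (8) determines $f_0$, and then $X\delta_0=Ey_1-f_0Ey_2$ is determined too.

Conversely, suppose (8) fails. Then $Ey_1$ and $Ey_2$ lie in the column space of $X$, and $\Sigma_\mu=S_0D_\mu S_0'$ with $D_\mu\ge0$ diagonal. For $f\ne0$ with $ff_0\ge0$ put
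$$
\tilde\Sigma_\mu=\frac{f_0}{f}\Sigma_\mu,\qquad \tilde D_1=D_1+f_0(f_0-f)D_\mu,\qquad \tilde D_2=D_2+\Big(1-\frac{f_0}{f}\Big)D_\mu .
$$
Both $\tilde D_t$ have positive diagonals when $f$ is close enough to $f_0$. Take independent, mean zero Gaussian vectors $\tilde\mu,\tilde u_1,\tilde u_2$ with these covariance matrices, and choose $\tilde\beta_t$ with $X\tilde\beta_t=Ey_t$. Substitution in (9) shows that this structure, with peer effect $\rho_0$ and loading $f$, reproduces the mean and covariance matrix. ∎

**Proof of Corollary 4.1.** The covariance matrices have the form (9), with $(I-\rho_0M)^{-1}$ in place of $S_0$ and $(I-\rho_0M)^{-1}\mu$ in place of $\mu$. The argument leading to (10) is unchanged. Inverting the resulting equation gives
$$
(I-\rho_0M')D^{-1}(I-\rho_0M')'=(I-\rho M')\tilde D^{-1}(I-\rho M')'.
$$
This is (10) for the matrix $M'$, which satisfies Assumption 1, and the parameters $-\rho_0$ and $-\rho$. Hence $\rho=\rho_0$. ∎

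**Proof of Theorem 5.1(i).** Write $E^*$ and $P^*$ for expectation and probability given $\mathcal Z_n^*$. The constants $C,c>0$ depend only on the quantities listed in the theorem. Fix $a\neq\rho_0$ and drop it from $\bar B_a,\Pi_a,\mathcal I_a$ and $L_a$.

We have $\bar BX=\Pi X=0$, $\|\bar B\|_F=\|\Pi\|_F\le1$ and $\|S_0\|,\|R_a\|\le K_M$. Put
$$
\nu_t=S_0u_t,\qquad \nu(f)=\nu_1-f\nu_2,\qquad h_t=E^*\nu_t'\bar B\nu_t,
$$
$$
\chi=\|\bar B\mu\|=\|\Pi\mu\|,\qquad q=\mu'\Pi\mu .
$$
The spectral decomposition of $\bar B$ gives $|\mu'\bar B\mu|\le q$ and $\chi^2\le q$. Define
$$
\xi=\chi^{-1}\sum_t\big(|\mu'\bar B\nu_t|+|\mu'\Pi\nu_t|\big),
$$
with $\xi=0$ if $\chi=0$, and
$$
\zeta=\sum_t|\nu_t'\bar B\nu_t-h_t|+|\nu_1'\bar B\nu_2|+|\nu_1'\Pi\nu_2|+\sum_t\|\bar B\nu_t\|^2 .
$$
Lemma B.4 gives $E^*(\zeta+\xi^2)^2\le C$.

*Step 1: removing $\mu$.* Let $g^*=f_0$ if $f_0\in\mathcal I$, and $g^*=0$ otherwise. Take any $f\in\mathcal I$, and put $s=f_0-f$ and $s^*=f_0-g^*$. Then $g^*f\ge0$ and $|s^*|\le|s|\le2K_f$.

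If $s^*\ne0$, then $f_0\,y_1'\Pi y_2\le0$ by the definition of $\mathcal I$. Since
$$
y_1'\Pi y_2=f_0q+\mu'\Pi(\nu_1+f_0\nu_2)+\nu_1'\Pi\nu_2 ,
$$
it follows that $|s^*|q\le\zeta+C\chi\xi$. This bound is trivial if $s^*=0$. In either case
$$
|s^*s\,\mu'\bar B\mu|+(s^*)^2\chi^2\le2|s^*s|\,q\le C(\zeta+|s|\chi\xi). \tag{11}
$$
Now expand
$$
y(g^*)'\bar By(f)=\nu(g^*)'\bar B\nu(f)+s^*s\,\mu'\bar B\mu+s\,\mu'\bar B\nu(g^*)+s^*\mu'\bar B\nu(f).
$$
Using (11) and $\bar By(f)=s\bar B\mu+\bar B\nu(f)$, we obtain
$$
\begin{aligned}
\big|y(g^*)'\bar By(f)-h_1-g^*fh_2\big|&\le C(\zeta+|s|\chi\xi),\\
\|\bar By(g^*)\|^2&\le C(\zeta+|s|\chi\xi),\\
\|\bar By(f)\|^2&\ge\tfrac12s^2\chi^2-C\zeta .
\end{aligned}
$$
Because $\tfrac12s^2\chi^2-C|s|\chi\xi\ge-\tfrac12C^2\xi^2$, it follows that, simultaneously for all $f\in\mathcal I$,
$$
\begin{aligned}
L(g^*,f)&\ge h_1+g^*fh_2-C(\zeta+\xi^2),\\
L(f,g^*)&\le h_1+g^*fh_2+C(\zeta+\xi^2).
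\end{aligned} \tag{12}
$$

*Step 2: the signal.* Let $B^*=B^*(a)$. Theorem 3.1 gives $\|B^*\|\le C$ and $0<\|B^*\|_F\le C\|M\|_F$. The matrix
$$
B^*-QB^*Q=(I-Q)B^*+QB^*(I-Q)
$$
has rank at most $2p$ and spectral norm at most $C$. With $d_{kt}=E^*u_{kt}^2\in[c_u,K_u^{1/2}]$, identity (2) therefore gives
$$
\Big|\,\|B^*\|_F\,h_t-(\rho_0-a)\sum_kd_{kt}\,\ell_k(A^*(a);a,\rho_0)\Big|\le Cp .
$$
The sum is at least $c_u\|M\|_F^2$, and $0\le g^*f\le K_f^2$. Hence there is a constant $C_1$ such that, if $|\rho_0-a|\ge C_1p/\|M\|_F^2$, then for all $f\in\mathcal I$
$$
\operatorname{sgn}(\rho_0-a)\,(h_1+g^*fh_2)\ge c\,|\rho_0-a|\,\|M\|_F . \tag{13}
$$

*Step 3: integration.* Since $g^*\in\mathcal I$,
$$
\min_{f\in\mathcal I}L(g^*,f)\le v(a)\le\max_{f\in\mathcal I}L(f,g^*).
$$
Let $\varrho=1/\|M\|_F+C_1p/\|M\|_F^2$. For $|\rho_0-a|\ge\varrho$, inequalities (12) and (13) and Markov's inequality yield
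$$
P^*\{(\rho_0-a)v(a)\le0\}\le P^*\big\{C(\zeta+\xi^2)\ge c|\rho_0-a|\,\|M\|_F\big\}\le\frac{C}{(\rho_0-a)^2\|M\|_F^2}.
$$
By (7), $|\hat\rho-\rho_0|$ is at most the Lebesgue measure of $\{a:(\rho_0-a)v(a)\le0\}$. Fubini's theorem now gives
$$
E^*|\hat\rho-\rho_0|\le2\varrho+\frac{C}{\varrho\|M\|_F^2}\le C\varrho . \qquad ∎
$$

**Proof of Theorem 5.1(ii).** We use Le Cam's two point argument. Let $b=\min\{K_\rho,1/(4\|M\|_F)\}$, and let $P_b$ and $P_0$ be the laws of $(y_1,y_2)$ when $\rho_0=b$ and $\rho_0=0$. Since $\operatorname{tr}M=0$, the Kullback–Leibler divergence is
$$
\mathrm{KL}(P_b,P_0)=b^2\|M\|_F^2-2\log\det S_b .
$$
For $j\ge2$ we have $|\operatorname{tr}M^j|\le\|M\|_F^j$. Hence
$$
|\log\det S_b|\le\sum_{j\ge2}\frac{(b\|M\|_F)^j}{j}\le b^2\|M\|_F^2 ,
$$
and the divergence is at most $3/16$. By Pinsker's inequality the total variation distance is at most $(3/32)^{1/2}<1/3$. Therefore
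$$
E_0|\tilde\rho|+E_b|\tilde\rho-b|\ge b\int\min(dP_0,dP_b)\ge\frac{2b}{3},
$$
and one of the two risks is at least $b/3$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *Let $V,Y,Y_0$ be nonnegative square matrices with $r(V)<1$. Suppose $YV'$ is symmetric and $Y+Y'\le Y_0+YV'$. Then $Y\le(I-V)^{-1}Y_0(I-V')^{-1}$.*

*Proof.* Put $Z=Y+Y'$ and $\mathcal L(Z)=(VZ+ZV')/2$. By symmetry, $YV'=(VY'+YV')/2\le\mathcal L(Z)$, so $Z\le Y_0+\mathcal L(Z)$. The linear map $\mathcal L$ preserves entrywise inequalities, and
$$
\mathcal L^j(Z)=2^{-j}\sum_{i=0}^j\binom ji V^iZ(V')^{j-i}\to0 .
$$
Iterating the inequality gives
$$
Y\le Z\le\sum_{j\ge0}\mathcal L^j(Y_0)\le\sum_{i,l\ge0}V^iY_0(V')^l . \qquad ∎
$$

The next lemma is a weighted form of Ostrowski's (1952) bound for diagonally dominant matrices. When $K_\rho=1$, put $\eta=1-1/K_M$ and $x=N\mathbf 1$. Then $1\le x_i\le K_M$ and
$$
Mx=x-\mathbf 1\le\eta x. \tag{14}
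$$

**Lemma B.2.** *Let Assumption 1 hold with $K_\rho=1$, and let $|Z|\le\alpha M$ with $0\le\alpha\le1$. Then $\det(I+Z)>0$, $|(I+Z)^{-1}|\le N$, and $[(I+Z)^{-1}]_{kk}\ge1/(1+\alpha\eta)$ for all $k$.*

*Proof.* The first two claims follow from $r(Z)\le r(M)<1$ and the Neumann series. For the third, let $w=(I+Z)^{-1}\iota_k$ and $\bar w=\max_i|w_i|/x_i>0$. By (14), $|(Zw)_i|\le\alpha\eta\bar wx_i$ for all $i$. For $i\ne k$ we have $w_i=-(Zw)_i$, so the maximum is attained at $i=k$. Therefore $|w_k-1|\le\alpha\eta|w_k|$, which implies $w_k\ge1/(1+\alpha\eta)$. ∎

The following inequality is the main step of the paper.

**Lemma B.3.** *Let Assumption 1 hold. Take $a,b_1,\dots,b_n\in[-K_\rho,K_\rho]$ and $\pi_1,\dots,\pi_n\ge0$. Put $P=\operatorname{diag}(\pi_k)$, $\Delta=\operatorname{diag}(b_k-a)$, $G=G_a$ and*
$$
F=GP+PG'+GP\Delta G' .
$$
*Then $MP\le20K_M^3\,N^3|F^\circ|(N')^3$.*

*Proof.* Replacing $(M,a,b_k)$ by $(K_\rho M,a/K_\rho,b_k/K_\rho)$ multiplies both sides by $K_\rho$. We may therefore assume $K_\rho=1$. We use repeatedly that $N\ge I+M$ and $NM=N-I$.

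*Case 1: $a\le0$.* Here $G=\sum_{j\ge1}|a|^{j-1}M^j\ge M$. Let $W=(1+a)G\ge0$, and let $W_d$ and $G_d$ be the diagonal parts of $W$ and $G$. By (14),
$$
Wx\le\frac{(1+a)\eta}{1+a\eta}\,x\le\eta x ,
$$
so $0\le W_d\le\eta I$. Writing $G=G^\circ+G_d$ gives
$$
F^\circ=G^\circ P(I+\Delta G_d)+(I+\Delta G_d)P(G^\circ)'+\big(G^\circ P\Delta(G^\circ)'\big)^\circ .
$$
Define the nonnegative matrices
$$
Y=G^\circ P(I-W_d),\qquad V=(W-W_d)(I-W_d)^{-1}.
$$
Then $YV'=(1+a)G^\circ P(G^\circ)'$ is symmetric. Since $b_k-a\ge-(1+a)$ for all $k$, we have $F^\circ\ge Y+Y'-YV'$.

Next,
$$
V(I-W_d)x=(W-W_d)x\le\eta(I-W_d)x ,
$$
and $(I-W_d)x$ is strictly positive. Hence $r(V)\le\eta<1$. From $I-W=R_a(I-M)$ we get $(I-W)^{-1}=I+(1+a)(N-I)$, which lies between $0$ and $N$. Consequently
$$
(I-V)^{-1}=(I-W_d)(I-W)^{-1}\le N .
$$
Lemma B.1 now gives $Y\le N|F^\circ|N'$. Since $G^\circ\ge M$ and $I-W_d\ge I/K_M$, we have $Y\ge MP/K_M$. This proves the claim in Case 1.

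*Case 2: $a>0$.* Write $S=S_a$ and $R=R_a$. Define
$$
\tilde S=I+M\operatorname{diag}(b_k),\qquad \tilde R=\tilde S^{-1},\qquad \tilde G=\tilde RM,\qquad T=R\tilde S=I+G\Delta .
$$
Then
$$
T^{-1}=\tilde RS=I-\tilde G\Delta,\qquad T^{-1}G=\tilde G,\qquad |T^{-1}|\le N(I+M)\le2N .
$$

Let $\tau_k=(T^{-1})_{kk}=1-(b_k-a)\tilde G_{kk}$. We first show that
$$
\frac1{2K_M}\le\tau_k\le2K_M. \tag{15}
$$
The upper bound follows from $|T^{-1}|\le2N$. For the lower bound, let $\hat S$ be $\tilde S$ with $b_k$ replaced by $a$. The matrix $\tilde R\hat S$ differs from $I$ only in column $k$, and its $(k,k)$ entry is $\tau_k$. Thus $\tau_k=\det\hat S/\det\tilde S$, which is positive by Lemma B.2. Also $1/\tau_k=(\hat S^{-1}\tilde S)_{kk}\le2K_M$. This proves (15).

Since $F=GPT'+PG'$, we have $F(T^{-1})'=GP+P\tilde G'$. Define
$$
\Xi=\operatorname{diag}\big(\pi_k(G_{kk}+\tilde G_{kk})/\tau_k\big).
$$
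Then $(F-\Xi)(T^{-1})'$ has zero diagonal, which means
$$
(F-\Xi)_{kk}\,\tau_k=-\big[F^\circ(T^{-1})'\big]_{kk}.
$$
Together with (15), this yields
$$
|F-\Xi|\le|F^\circ|+4K_M|F^\circ|N'\le5K_M|F^\circ|N'. \tag{16}
$$

On the other hand, $SG=M$ implies
$$
S(F-\Xi)S'=-\Xi+M\Phi+\Phi M'+M\Gamma M', \tag{17}
$$
where $\Phi=P-a\Xi$ and $\Gamma=P(2aI+\Delta)-a^2\Xi$ are diagonal. Substituting the identities $aG_{kk}=1-R_{kk}$ and $b_k\tilde G_{kk}=1-\tilde R_{kk}$ gives
$$
\Phi_{kk}=\frac{\pi_k}{\tau_k}\big(R_{kk}+\tilde R_{kk}-1\big),\qquad
\Gamma_{kk}=\frac{\pi_k}{\tau_k}\big(aR_{kk}+b_k\tilde R_{kk}\big).
$$
By Lemma B.2, $R_{kk}\ge1/(1+a\eta)$ and $\tilde R_{kk}\ge1/(1+\eta)$. Hence
$$
\Phi_{kk}\ge\frac{\pi_k}{\tau_k}\cdot\frac{1-\eta}{1+\eta}\ge\frac{\pi_k}{4K_M^2}
$$
and
$$
\Phi_{kk}+\Gamma_{kk}=\frac{\pi_k}{\tau_k}\Big[(1+a)R_{kk}-1+(1+b_k)\tilde R_{kk}\Big]\ge0 .
$$

Put $Y=M\Phi\ge0$. Since $\Gamma\ge-\Phi$, the off-diagonal entries of $Y+Y'-YM'$ are at most those of (17). Its diagonal entries are nonpositive. Using (16) and $|S|\le N$, we obtain
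$$
Y+Y'\le5K_MN|F^\circ|(N')^2+YM' .
$$
The matrix $YM'=M\Phi M'$ is symmetric, so Lemma B.1 with $V=M$ gives $Y\le5K_MN^2|F^\circ|(N')^3$. Finally $MP\le4K_M^2Y$, which proves the claim. ∎

**Lemma B.4.** *Let Assumption 3 hold, let $u=(u_1',u_2')'$, and let $Z$ be a $\mathcal Z_n^*$-measurable $2n\times2n$ matrix. Then $\operatorname{Var}(u'Zu\,|\,\mathcal Z_n^*)\le4K_u\|Z\|_F^2$. If $Z$ is positive semidefinite, then $E[(u'Zu)^2|\mathcal Z_n^*]\le5K_u(\operatorname{tr}Z)^2$.*

*Proof.* We may take $Z$ symmetric. Index the coordinates of $u$ by $i,j$, and condition on $\mathcal Z_n^*$. By the assumption on conditional variances, the squares $u_i^2$ are uncorrelated. The diagonal part of $u'Zu$ thus has variance at most $K_u\sum_iZ_{ii}^2$.

Products $u_iu_j$ belonging to different unordered pairs with $i\neq j$ are uncorrelated, because some index then occurs exactly once. The off-diagonal part thus has variance at most $2K_u\sum_{i\ne j}Z_{ij}^2$. The variance of the sum is at most twice the sum of these two variances, which gives the first claim.

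For positive semidefinite $Z$, we have $\|Z\|_F\le\operatorname{tr}Z$, and the mean of $u'Zu$ is at most $K_u^{1/2}\operatorname{tr}Z$. This gives the second claim. ∎
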